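# Random Regular Graphs from the LP Relaxation of Weighted b-Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted $b$-matching, solved by max-product or by linear programming (LP) relaxation, is a simple way to build a sparse network. Its objective does not mention connectivity, and little is known about the global shape of the graph it produces. In this paper we determine the law of the LP network on the complete graph, for two models of random weights. We erase the fractional edges of the LP optimum and rejoin their endpoints by a random matching. If parallel edges and loops carry Poisson weights of exponential intensity, the result is *exactly* the configuration model, for every degree sequence. If each pair of the $n$ nodes carries one independent standard logistic weight, the result is within total variation distance $o(1)$ of a *uniformly random $b$-regular graph*, for all $1\le b\le (n-1)/2$ with $nb$ even. In the second model only $n^{1/2+o(1)}$ or fewer edges are erased, with high probability. For fixed $b\ge3$ and logistic or exponential weights, it follows that the network is $b$-connected and nearly Ramanujan with high probability.

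## 1 Introduction

Sanghavi, Malioutov and Willsky [16] showed that, when the LP optimum is unique, max-product solves weighted matching exactly when the LP relaxation is tight; see also [5]. They then proposed $b$-matching as a way for sensors to organize themselves into a network, erasing any edges left fractional or oscillating. In their simulations few edges were erased, and the network was rarely disconnected once $b$ was moderately large. They named the lack of a connectivity guarantee as a limitation of the method.

In this paper we ask what graph the method builds. We take independent random weights on the complete graph, where the relaxation need not be tight. For $b=1$ symmetry gives the answer. For $b\ge2$ symmetry says only that isomorphic graphs are equally likely. It leaves open whether optimization favors graphs with many triangles, small cuts or several components.

Our main result is that, for two weight distributions, there is no such bias. After the fractional edges are erased and their endpoints are rejoined at random:

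1. With Poisson weights on parallel edges and loops, the network has exactly the law of the configuration model, for every $n$ and every degree sequence.
2. With one logistic weight per pair, the network is asymptotically a uniform $b$-regular graph, for every $b$ from $1$ to $(n-1)/2$.

Thus every property that random regular graphs have with high probability holds for the second network. These results concern the LP optimum. We do not determine the law of the integer optimum, and we do not treat the distance-based weights simulated in [16].

Exact results on random matching problems have mostly concerned the optimal value and the local structure. Examples are Aldous [1] and Wästlund [17], who also uses Poisson parallel edges and the LP relaxation. On global structure, Frieze [9] showed that the minimum 2-factor under uniform weights has $o(n)$ cycles. Perturb-and-MAP methods [10, 15] sample by optimizing random weights, but with one perturbation per variable they are in general inexact. Barvinok and Samorodnitsky [4] use logistic weights to estimate the size of a set family from the optimal value. An identity of Altham [2] can be read as an analogue of our first result for $2\times2$ tables. We know of no earlier identification of the law of the LP network on the complete graph for $b\ge2$.

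The proof writes the probability of an outcome as a sum over dual bases. A basis may contain odd cycles but no even ones. If we add the missing terms with even cycles, the sum collapses under integration by parts. The added terms are then matched with the fractional outcomes, because permutations with only even cycles are as numerous as permutations with only odd cycles [7].

Section 2 defines the models and the repair step. Section 3 develops the sum over bases. Section 4 states and proves the main result, and Section 5 returns to network self-organization.

## 2 Weighted b-Matching and its LP Relaxation

Let $V=\{1,\dots,n\}$, and let $b_1,\dots,b_n$ be positive integers with even sum $2m$. We consider

$$\mathsf{LP}:\qquad \max\sum_e w_ex_e\quad\text{s.t.}\quad\sum_{e\ni i}x_e=b_i\ \ (i\in V),\qquad 0\le x_e\le1,$$

where a loop counts twice at its node. The program in [16] has inequality constraints. Its optimum becomes ours when a large enough constant is added to all weights.

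**Model P.** Each pair $i\ne j$ carries parallel edges whose weights form a Poisson process of intensity $e^{-w}dw$ on $\mathbb R$. Each node carries loops with intensity $\frac12e^{-w}dw$. The processes are independent. Only a bounded number of the largest weights on each pair can matter.

**Model L.** All $b_i$ equal $b$. Each pair $i\neq j$ carries one edge, and there are no loops. The weights are independent, with $\Pr(w_e>t)=1/(1+e^t)$.

In both models the optimum is almost surely unique. Its fractional edges have value $\frac12$ and form node-disjoint odd cycles, where a loop is a cycle of length one [3]. Indeed, their columns are linearly independent, and no node can have fractional degree.

**Building the network**

- **(SOLVE)** Compute the optimum of $\mathsf{LP}$.
- **(ERASE)** Let $K$ be the graph of edges with $x_e=1$, and let $S$ be the set of nodes on fractional edges. Node $i$ has degree $b_i-1$ in $K$ if $i\in S$, and $b_i$ otherwise.
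- **(REPAIR)** Choose a uniformly random perfect matching $M$ of $S$, and output $G=K+M$. In Model L, choose among the matchings that share no pair with $K$, and declare failure if there is none.

We record a multigraph $g$ by its multiplicities $g_e$. The *configuration model* [6] pairs $b_i$ half-edges at each node $i$ uniformly at random. It gives $g$ the probability

$$\frac{\kappa_g\prod_ib_i!}{(2m-1)!!},\qquad \kappa_g=\frac{2^{-\#\text{loops}}}{\prod_eg_e!}.\tag{1}$$

For Model L put $\bar b=n-1-b$, $\rho=b/(n-1)$ and $q=1-\rho$. Let $\mathcal R$ be the set of simple $b$-regular graphs on $V$. We use the enumeration theorem of McKay and Wormald [13, 14] and Liebenau and Wormald [12]. It states that, uniformly for $1\le b\le n-2$ with $nb$ even,

$$|\mathcal R|=(1+o(1))\sqrt2\,e^{1/4}\,\Gamma,\qquad \Gamma=(\rho^\rho q^q)^{\binom n2}\binom{n-1}{b}^n.\tag{2}$$

## 3 Explorations of the Dual

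For $z\in\mathbb R^n$ and a pair $e=ij$, put $t_e=z_i+z_j$. Call $z$ a *certificate* for a feasible $x$ if

- $w_e\ge t_e$ on edges of value 1,
- $w_e\le t_e$ on edges of value 0, and
- $w_e=t_e$ on fractional edges.

By complementary slackness, a feasible point with a certificate is optimal.

Fix a graph $g$ with degrees $d_i$. Let $\pi_g(z)$ be the probability that, on every pair $e$, exactly $g_e$ weights exceed $t_e$. With $p_e=1/(1+e^{t_e})$, we have

$$\text{P:}\quad \pi_g=\kappa_g\exp\Big(-\sum_id_iz_i-\tfrac12\Big(\sum_ie^{-z_i}\Big)^2\Big),\qquad\quad \text{L:}\quad \pi_g=\prod_ep_e^{g_e}(1-p_e)^{1-g_e}.$$

We allow two kinds of step along a pair $e$, with the following weights.

| | link step, $\ell_e$ | free step, $f_e$ |
|---|---|---|
| Model P | $g_e$, or $2g_e$ for a loop | $e^{-t_e}$ |
| Model L (no loops) | $g_e(1-p_e)$ | $(1-g_e)p_e$ |

These weights have a simple meaning. The density at $t_e$ of the $g_e$-th largest weight on $e$ is $\ell_e$ times the factor of $e$ in $\pi_g$. The density of the next largest weight is $f_e$ times that factor. For loops, both densities are half of this.

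Put $r_v=\sum_u\ell_{uv}$ and $c_v=\sum_uf_{uv}$, and write $\partial_v=\partial/\partial z_v$. In both models,

$$\partial_v\log\pi_g=c_v-r_v.\tag{3}$$

All integrals over $z$ are taken over a *box* $[z_-,z_+]^n$. In Model P the box is $\mathbb R^n$. For Model L it is chosen in Section 4. Let $\delta_v^\pm$ be the unit point mass at $z_v=z_\pm$, taken to be zero if that endpoint is infinite.

An **exploration** of $g$ from a root set $T\subseteq V$ is built from walks, in the manner of Wilson's algorithm [18]. Each node outside $T$ moves exactly once.

- A walk starts at the smallest node outside $T$ that has not moved.
- It takes a free step, then a link step, and continues alternately.
- It ends when it steps onto a root or onto a node that has moved.
- A node $v$ may *halt* in place of stepping, which also ends the walk. A halt has weight $\delta_v^-$ if a free step was due, and $\delta_v^+$ if a link step was due.

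The weight $W_\omega(z)$ of an exploration $\omega$ is the product of the weights of its moves. A walk that ends on itself *closes* a cycle. Closed cycles are disjoint, and the even ones alternate between link and free steps. In Model P, cycles of length one and two can occur.

Let $R_T(z)$ be the total weight of the explorations from $T$ that have no halts and close no even cycle. It does not depend on the multiplicities of pairs inside $T$.

**Lemma 1** *Let $k$ be a graph with degrees $b_i-1$ on a set $S$ and $b_i$ elsewhere, and define step weights relative to $k$. The probability that $K=k$ and that the optimum has a certificate in the box is at least*

$$\sum_\tau\int\pi_k\prod_{v\in S}f_{v\tau(v)}\;R_S\,dz,$$

*where $\tau$ ranges over the permutations of $S$ whose cycles are all odd.*

*Proof.* Take $\tau$ and an exploration $\omega$ counted by $R_S$, both of nonzero weight. Regard each $v\to\tau(v)$ as a free step. There is then one step out of every node. Let $B$ be the set of pairs used, each marked link or free.

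Every component of $B$ has exactly one cycle, and that cycle is odd. So $|B|=n$, and the map $z\mapsto(t_e)_{e\in B}$ has determinant $\pm2^{\#\text{cycles}}$. Define a random $z$ by setting $t_e$ equal to the $k_e$-th largest weight on $e$ for link steps, and to the next largest for free steps. Let $E_B$ be the event that $z$ lies in the box and that, on every pair outside $B$, exactly $k_e$ weights exceed $t_e$ and none equals it. Changing variables gives

$$\Pr(E_B)=2^{c}\int\pi_k\prod_{v\in S}f_{v\tau(v)}\,W_\omega\,dz,$$

where $c$ counts the cycles that are not loops. At most $2^c$ pairs $(\tau,\omega)$ give the same $B$, since only the directions of these cycles are undetermined.

On $E_B$, give value 1 to the $k_e$ heaviest edges of each pair, and value $\frac12$ to the next edge of each pair used by $\tau$. This point is feasible and $z$ certifies it. Hence $K=k$.

It remains to show that the events $E_B$ are almost surely disjoint. We show that on $E_B$ the vector $z$ is the lexicographically least certificate of the optimum. The weights then determine $z$, and with it the marked set $B$ of tight pairs.

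Let $z+\Delta$ be any certificate. The odd cycles of $\tau$ force $\Delta=0$ on $S$. Suppose $\Delta$ vanishes on all nodes that moved before the walk $v_0,\dots,v_j$. Its steps are tight at $z$, so

$$\Delta_{v_0}\ge-\Delta_{v_1}\ge\Delta_{v_2}\ge\dots\ge(-1)^j\Delta_{v_j}.$$

The last term is either zero or, if the walk closes an odd cycle, the negative of an earlier term. In both cases $\Delta_{v_0}\ge0$, and $\Delta_{v_0}=0$ forces every term to vanish. Every node smaller than $v_0$ is a root or moved earlier. The claim follows by induction over the walks. ∎

**Lemma 2** *Let $C$ be a family of disjoint alternating even cycles with node set $T$. Deleting the steps of $C$ is a bijection from the explorations from $\emptyset$ that close all cycles of $C$ to the explorations from $T$. It preserves all other moves and closed cycles.*

*Proof.* We describe the inverse. When a walk first reaches a cycle of $C$, continue it around that cycle. Do the same when the smallest unmoved node lies on such a cycle. Each node of the cycle has one link step and one free step along it, so exactly one direction is compatible with alternation. ∎

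Now let $g$ have degrees $b_i$, and let $M\subseteq g$ be a perfect matching of a set $S$. Let $Z(S,M)$ be the sum of $\int\pi_gW_\omega$ over the halt-free explorations from $\emptyset$ whose even cycles cover exactly $S$ and have $M$ as their link steps.

In both models $\pi_g\prod_{e\in M}\ell_e=\pi_{g-M}\prod_{e\in M}f_e$, where $f$ is taken relative to $g-M$. With this convention, Lemma 2 gives

$$Z(S,M)=\sum_{M'}\int\pi_{g-M}\prod_{e\in M}f_e\prod_{e\in M'}f_e\;R_S\,dz.\tag{4}$$

Here $M'$ ranges over the perfect matchings of $S$, and in Model L it must be disjoint from $g$. This is the expression of Lemma 1 with even cycles in place of odd ones.

The sum over *all* explorations has a closed form. For $u\ne v$ put $a_{uv}=\partial_v\ell_{uv}$. This is $0$ in Model P and $g_ep_e(1-p_e)$ in Model L. For $U\subseteq V$, define a weighted matching polynomial [11] and its boundary extension:

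$$F(U)=\sum_{N\text{ a matching in }U}\ \prod_{e\in N}(-a_e)\prod_{v\in U\setminus V(N)}r_v,\qquad \hat F(U)=\sum_{U'\subseteq U}F(U\setminus U')\prod_{v\in U'}\delta_v^+.$$

**Lemma 3** *If $\phi$ is a function or point mass that depends only on $(z_v)_{v\in T}$, then*

$$\sum_{\omega\text{ from }T}\int\pi_g\,\phi\,W_\omega\,dz=\int\pi_g\,\phi\,\hat F(V\setminus T)\,dz.$$

*Proof.* For $v\in U$, the quantity $\hat F(U-v)$ depends on $z_v$ only through the $r_u$, and $\partial_vr_u=a_{uv}$. Hence

$$\hat F(U)=(r_v+\delta_v^+)\hat F(U-v)-\sum_{u\in U-v}a_{uv}\hat F(U-u-v)=(r_v+\delta_v^+-\partial_v)\hat F(U-v).\tag{5}$$

By (3), integration by parts in $z_v$ gives

$$\int\pi_g\,(c_v+\delta_v^-)\,\psi=\int\pi_g\,(r_v+\delta_v^+-\partial_v)\,\psi.\tag{6}$$

At an infinite endpoint the boundary term vanishes, because $\pi_g$ tends to zero there and our $\psi$ are bounded in $z_v$.

Consider a partial exploration in which $U$ is the set of nodes still to move. Absorb its weight into $\phi$. We claim that its completions contribute $\int\pi_g\phi\hat F(U)$ in each of two situations:

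- (A) No walk is in progress. Then $\phi$ does not depend on $z_U$.
- (B) The walk is at $u\in U$ and a link step is due. Then $\phi$ does not depend on $z_{U-u}$.

We use induction on $|U|$, the empty case being trivial. Every free step and every halt leads to (A) or (B).

In (A), let $v=\min U$. Summing over its moves gives $\int\pi_g\phi\,(c_v+\delta_v^-)\hat F(U-v)$. This equals $\int\pi_g\phi\hat F(U)$ by (6) and (5).

In (B), a halt contributes $\int\pi_g\phi\,\delta_u^+\hat F(U-u)$. A step to $v\notin U-u$ contributes $\int\pi_g\phi\,\ell_{uv}\hat F(U-u)$. For a step to $v\in U-u$ we also sum over the move of $v$. By (6) and (5), the contribution is

$$\int\pi_g\phi\,\ell_{uv}(c_v+\delta_v^-)\hat F(U-u-v)=\int\pi_g\phi\,\big[\ell_{uv}\hat F(U-u)-a_{uv}\hat F(U-u-v)\big].$$

These contributions sum to $\int\pi_g\phi\hat F(U)$ by (5). The lemma is case (A) with $U=V\setminus T$. ∎

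**Example 1:** Take Model P with $n=2$ and $b_1=b_2=2$. The optimum consists of two loops, or of two parallel edges, or of one edge and two half loops. Lemma 1 gives the lower bounds $\frac13$, $\frac25$ and $\frac4{15}$. They sum to one, so they are exact. Repair turns the third outcome into the second. The output probabilities are $\frac13$ and $\frac23$, as in the configuration model.

## 4 Main Result: The Law of the Network

**Theorem 1** *Let $G$ be the network built in Section 2.*

1. *In Model P, for every $n$ and all positive degrees with even sum, $G$ has exactly the law of the configuration model.*
2. *In Model L, let $n\to\infty$ with $1\le b\le(n-1)/2$ and $nb$ even. Uniformly in $b$, the total variation distance between $G$ and a uniformly random $b$-regular graph tends to zero. With probability $1-o(1)$, the number $|S|$ of erased edges lies between $n^{0.3}$ and $\sqrt n\log^6n$.*

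In both parts it is enough to bound point probabilities from below, since they sum to at most one.

### Proof of Part 1: Poisson Weights Give the Configuration Model

Fix $g$ with degrees $b_i$. There are no halts, and $F(V)=\prod_ib_i$. Apply Lemma 3, substitute $\alpha_i=e^{-z_i}$, and use the Dirichlet integral:

$$\sum_{S,M}Z(S,M)=\kappa_g\int_{\mathbb R_+^n}\prod_ib_i\alpha_i^{b_i-1}\,e^{-(\sum_i\alpha_i)^2/2}\,d\alpha=\frac{\kappa_g\prod_ib_i!}{(2m-1)!}\int_0^\infty t^{2m-1}e^{-t^2/2}\,dt.$$

The last integral is $2^{m-1}(m-1)!$, so the total is (1).

Fix $(S,M)$, let $s=|S|$, and put

$$\Phi=\int\pi_{g-M}\prod_{v\in S}e^{-2z_v}R_S\,dz.$$

Every term of (4) equals $\Phi$, so $Z(S,M)=(s-1)!!\,\Phi$. Every term in Lemma 1, applied to $k=g-M$, also equals $\Phi$. There are $((s-1)!!)^2$ permutations of $S$ with only odd cycles [7]. Repair chooses $M$ with probability $1/(s-1)!!$. Hence

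$$\Pr(K=g-M,\ G=g)\ge Z(S,M).$$

Summing over $(S,M)$ shows that $\Pr(G=g)$ is at least (1). This holds for every $g$, so equality holds. ∎

### Proof of Part 2: Logistic Weights Give a Uniform Regular Graph

We evaluate the integral of Lemma 3, show that the even cycles cover a well-spread set, and compare odd with even cycle covers of that set. All estimates are uniform in $b$, and $c>0$ denotes an absolute constant that may change from line to line.

Put $\lambda=\rho/q$, so that $1/n\le\lambda\le1$, and put $L=\log^2n$. Change variables by

$$e^{-z_i}=\frac{u_i}{\sqrt\lambda\,(1-u_i)},\qquad y_i=\frac{u_i-\rho}{\sqrt{\rho q}},\qquad 0<u_i<1.$$

The box is given by $|y_i|\le L/\sqrt n$ for all $i$. For small $b$ this means $z_+=\infty$. Since $u_iu_j/\rho+(1-u_i)(1-u_j)/q=1+y_iy_j$, we have

$$p_{ij}=\frac{u_iu_j}{\rho\,(1+y_iy_j)},\qquad 1-p_{ij}=\frac{(1-u_i)(1-u_j)}{q\,(1+y_iy_j)}.\tag{7}$$

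Fix $g\in\mathcal R$, and identify it with its adjacency matrix. Put $P=g/b$. Let $Z$ be the sum of $\int\pi_gW_\omega$ over all explorations from $\emptyset$. Let $Q$ be the probability law on these explorations obtained by dividing by $Z$.

**Lemma 4** *The following hold uniformly in $g\in\mathcal R$.*

1. *$Z=(1+o(1))\,e^{1/2}/|\mathcal R|$.*
2. *$Q(\text{some node halts})=o(1)$.*
3. *Let $C$ be a family of disjoint alternating cycles on $k$ nodes in total. The probability that all of them are closed is at most $e^{O(L^4)}(b\bar b)^{-k/2}$. If $k\le n^{0.45}$, it equals $(1+o(1))(b\bar b)^{-k/2}$.*

*Proof.* Let $\beta$ be the $\mathrm{Beta}(b,n-b)$ law. By (7) and $|dz_v|=du_v/(u_v(1-u_v))$,

$$\pi_g(z)\prod_vb(1-u_v)\,dz=\Gamma^{-1}\prod_{i<j}(1+y_iy_j)^{-1}\prod_v\beta(du_v).\tag{8}$$

Replacing a factor $b(1-u_v)$ by $\delta_v^\pm$ replaces $\beta$ by an atom at an endpoint $u$ of the box. Its mass is $\Pr(\mathrm{Bin}(n-1,u)=b)$, which is at most $e^{-cL}$ by Chernoff's bound. The mass of $\beta$ outside the box is also at most $e^{-cL}$, because $\beta((u,1])=\Pr(\mathrm{Bin}(n-1,u)<b)$.

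We next estimate $F$ on the box. Put $Y=\sum_vy_v$ and $D=\sum_vy_v^2\le L^2$. Since $(1-u_j)/q=1-\sqrt\lambda\,y_j$, formula (7) gives

$$\log\frac{r_v}{b(1-u_v)}=-\sqrt\lambda\,(Py)_v-y_v(Py)_v-\tfrac\lambda2(Py)_v^2+O(L^3n^{-3/2}).$$

For $ij\in g$, it also gives

$$\theta_{ij}:=\frac{a_{ij}}{r_ir_j}=\big(1+O(L/\sqrt n)\big)\frac{(1+y_i/\sqrt\lambda)(1+y_j/\sqrt\lambda)}{qb(n-1)}.$$

Therefore $\sum_j\theta_{vj}=O(L^2/n)$ for each $v$, and

$$\sum_{e\in g}\theta_e=\frac1{2q}+O\big(|Y|/\sqrt n+|y\cdot Py|\big)+o(1).$$

Induction on $|U|$ in the recursion (5), without its boundary terms, shows that $F(U)>0$ and

$$\frac{F(U)}{r_vF(U-v)}=\exp\Big(-\sum_{j\in U}\theta_{vj}+O(L^4/n^2)\Big).$$

For $T\subseteq V$, define

$$H_T=\frac{F(V\setminus T)}{\prod_{v\notin T}b(1-u_v)}\prod_{i<j}(1+y_iy_j)^{-1}.$$

The last product is $\exp(-Y^2/2+D/2+D^2/4+o(1))$. The estimates above show that $H_{T\cup\{v\}}\le2H_T$ and

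$$\begin{aligned}\log H_T={}&-\frac{Y^2}2-\sqrt\lambda\,Y+\frac D2+\frac{D^2}4-\frac1{2q}+\sqrt\lambda\sum_{v\in T}(Py)_v\\&+O\Big(|y\cdot Py|+\lambda\|Py\|^2+\frac{|Y|}{\sqrt n}+\frac{|T|L^2}n\Big)+o(1).\end{aligned}\tag{9}$$

Now let $T$ be the node set of $C$. By (7), the steps of $C$ have total weight

$$e^{O(kL^2/n)}\,(b\bar b)^{-k/2}\prod_{v\in T}\frac{u_v}{\rho}\,b(1-u_v).$$

Lemmas 2 and 3 and formula (8) therefore give

$$Z\cdot Q(C\text{ is closed})=e^{O(kL^2/n)}\,\Gamma^{-1}(b\bar b)^{-k/2}\,\Psi_T.\tag{10}$$

Here $\Psi_T$ is the integral over the box of $H_T\prod_{v\in T}(u_v/\rho)$ against $\beta^{\otimes n}$, plus the terms of $\hat F$ that contain atoms.

Define a product measure $\mu$ on the box as follows. For $v\in T$ its factor is $(u/\rho)\beta=\frac{n-1}n\mathrm{Beta}(b+1,n-b)$. For $v\notin T$ its factor is $\beta$ plus twice the boundary atoms. Because $H_{T\cup\{v\}}\le 2H_T$, we have $\Psi_T\le\int H_T\,d\mu$. Also, $\Psi_T$ is at least the part of this integral where no coordinate is at an atom. The remaining region has $\mu$-mass $O(ne^{-cL})$.

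After normalizing $\mu$, the $y_v$ are independent and bounded by $L/\sqrt n$. Up to errors smaller than any power of $n$, their moments are:

- for $v\notin T$, mean $-\sqrt\lambda/n$ and variance $(1+o(1))/n$;
- for $v\in T$, mean $O(1/\sqrt{nb})$ and variance $O(1/n)$.

For any $T$, (9) gives $\log H_T\le O(L^4)+\sqrt\lambda\sum_{v\in T}(Py)_v$. The last term is a linear form with coefficients in $[0,\sqrt\lambda]$, so its mean is $O(1)$. By Hoeffding's lemma, its exponential has mean $e^{O(L^2)}$. Hence $\Psi_T\le e^{O(L^4)}$.

Suppose now that $k\le n^{0.45}$. Then $\mu$ has mass $1+o(1)$, and both terms involving $T$ in (9) are $o(1)$. The variable $Y+\sqrt\lambda$ converges in law to a standard normal $\xi$, and $D\to1$ in probability. The mean vector of $y$ has norm $o(1)$, and $P$ has zero diagonal and squared Frobenius norm $n/b$. Second moments then show that $y\cdot Py$ and $\lambda\|Py\|^2$ tend to zero in probability. Since $\lambda/2-1/(2q)=-1/2$, it follows that $H_T$ converges in law to $e^{1/4-\xi^2/2}$.

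The means also converge. By (9), $H_T$ is bounded by a constant when $D\le2$, and by $e^{O(L^4)}$ everywhere. Hoeffding's inequality gives $\mu(D>2)\le e^{-cn/L^4}$. The same bounds show that the region with atoms contributes $O(ne^{-cL})$. Thus

$$\Psi_T\to e^{1/4}/\sqrt2.$$

Taking $C=\emptyset$ in (10) and using (2) proves statement 1. Statement 3 then follows from (10).

Finally, deleting a halt at $v$ gives an exploration from $\{v\}$. By Lemma 3, the explorations in which $v$ halts weigh at most $\int\pi_g(\delta_v^-+\delta_v^+)\hat F(V-v)$. By the bound on the region with atoms, this is $O(ne^{-cL})/\Gamma$. Summing over $v$ proves statement 2. ∎

Let $J$ denote an all-ones matrix. Call $g$ *typical* if $\|g-\rho J\|\le n^{0.9}$ in operator norm.

Almost every $g\in\mathcal R$ is typical. Indeed, by (2) the binomial random graph of density $\rho$ is $b$-regular with probability at least $n^{-n}$, and it is then uniform on $\mathcal R$. Let $E$ be its adjacency matrix minus $\rho J$. By Hoeffding's inequality and a union bound over sign vectors, except with probability $e^{-cn^{1.2}}$ we have $|\xi\cdot E\xi'|\le n^{1.6}$ for all $\xi,\xi'\in[-1,1]^n$. Every entry of $E^3$ then has size at most $n^{1.6}$, so $\|E\|^4\le\operatorname{tr}E^4\le n^{3.6}$.

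**Lemma 5** *Let $g$ be typical. Let $S$ be the set of nodes on the even cycles of an exploration drawn from $Q$, and let $s=|S|$. With probability $1-o(1)$, uniformly in $g$:*

1. *$n^{0.3}\le s\le\sqrt n\,L^3$;*
2. *all degrees of $g[S]$ are $(\rho+o(1))s$, and $\|g[S]-\rho J\|=o(s)$.*

*Proof.* Put $\bar P=(J-I-g)/\bar b$. Let $X_0,X_1,\dots$ be the random walk that starts at a uniform node and uses $\bar P$ and $P$ alternately. For any collection $\mathcal C$ of alternating $k$-cycles,

$$|\mathcal C|\,(b\bar b)^{-k/2}=\frac nk\,\Pr(X_0,\dots,X_k\text{ traces a cycle of }\mathcal C).\tag{11}$$

The two kernels are symmetric and doubly stochastic, and they commute. Over two or more steps, every transition probability is at most $1/\bar b\le3/n$. On vectors orthogonal to the constants, $\bar PP=-(I+g)g/(b\bar b)$ has norm $O(n^{-0.1})$. The rows of $\bar PP$ have squared norm at most $3/n$. Hence every six-step transition probability is $(1+O(n^{-0.1}))/n$.

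*Lower bound on $s$.* Let $k\le n^{0.4}$ be divisible by 4. Then $n\Pr(X_k=X_0)=\operatorname{tr}(\bar PP)^{k/2}\ge1$. A closed walk with a repeated node splits there into two closed walks, so such walks contribute $O(k^2/n)$ to this trace. For the collection of all alternating $k$-cycles, (11) is therefore at least $(1-o(1))/k$.

Let $N$ count the closed even cycles with length in $[n^{0.3},n^{0.4}]$. Lemma 4 gives $\mathbb EN\to\infty$. Closed cycles are disjoint, so it also gives $\mathbb EN(N-1)\le(1+o(1))(\mathbb EN)^2$. Thus $N\ge1$ with probability $1-o(1)$.

*Short cycles.* Call an even cycle *long* if it has at least $n^{0.1}$ nodes, and *short* otherwise. Since (11) is at most $3/k$, the expected number of nodes on short closed cycles is $O(n^{0.1})$. With probability $1-o(1)$ there are at most $n^{0.2}$ of them.

*Upper bound on $s$.* Represent a family of long cycles with lengths $k_1,\dots,k_j$ and total length $k$ by independent walks. Observe the $i$-th walk at every sixth time up to $k_i-2$. This gives at least $k/7$ observations, each nearly uniform given the previous ones. They are distinct with probability at most $e^{-ck^2/n}$. Given them, each walk closes with probability at most $3/n$. By Lemma 4, the probability that the long closed cycles cover more than $\sqrt nL^3/2$ nodes is at most

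$$e^{O(L^4)-cL^6}\sum_{j\ge0}\frac1{j!}\Big(\sum_{i\le n}\frac3i\Big)^j=o(1).$$

*Spread.* For a node $v$, let $\mathrm{Bad}(v)$ be the set of nodes whose number of common neighbors with $v$ differs from $\rho^2n$ by more than $n/\log n$. Each row of $(g-\rho J)^2$ has squared norm at most $n^{2.8}$, so $|\mathrm{Bad}(v)|=o(n)$.

Consider the $O(n^2)$ *test sets* consisting of all neighborhoods, all intersections of two neighborhoods, and all sets $\mathrm{Bad}(v)$. Call a cycle *unbalanced* if the density of some test set on the cycle differs from its density in $V$ by more than $1/\log n$. Apply Azuma's inequality to each residue class of times modulo 6. It shows that a walk of length $k\ge n^{0.1}$ is unbalanced with probability $O(n^2)e^{-ck/L}$. By (11) and Lemma 4, with probability $1-o(1)$ no long closed cycle is unbalanced.

Short cycles contribute only $o(s)$ nodes. So every test set has the same density in $S$ as in $V$, up to $o(1)$. This gives the degrees. It also shows that all but $o(s^2)$ entries of $(g[S]-\rho J)^2$ are $o(s)$. Hence $\operatorname{tr}(g[S]-\rho J)^4=o(s^4)$, which gives the norm bound. ∎

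In Part 1 the counts of odd and even covers agreed exactly. Now the cycles must avoid the edges of $K$, and loops are not available. The next lemma shows that the counts still agree up to a factor $e^{-1/2}$, whatever the density.

**Lemma 6** *Let $A$ be a simple graph on an even number $s\to\infty$ of nodes. Suppose that $q\in[\frac12,1]$, that all degrees are $(q+o(1))s$, and that $\|A-qJ\|=o(s)$. Then the number $h$ of perfect matchings of $A$ is positive, and:*

1. *each perfect matching is edge-disjoint from $(e^{-1/(2q)}+o(1))\,h$ others;*
2. *the number of permutations that move every node along an edge of $A$ and have only odd cycles is $(e^{-1/2-1/(2q)}+o(1))\,h^2$.*

*Proof.* Let $h(T)$ count the perfect matchings of $A-T$. Choose $\eta\to0$ with $\eta\ge(\log s)^{-1/2}$ and $\|A-qJ\|\le\eta s/10$.

We first use a switching argument. Let $|T|\le\eta s$ be even, and let $u,v\notin T$ be distinct. Given a perfect matching of $A-T-u-v$, count the augmenting paths of length seven from $u$ to $v$. Such a path uses an edge at $u$, an edge at $v$, and two further unmatched edges. Replacing $A$ by $qJ$ in the last two changes the count by $o(s^3)$, and walks with repeated nodes number $O(s^2)$. So there are $(1+o(1))q^4s^3$ paths. By the same calculation, each perfect matching of $A-T$ arises from $(1+o(1))q^3s^2$ such augmentations. Double counting gives

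$$h(T)=(1+o(1))\,qs\;h(T\cup\{u,v\}).\tag{12}$$

Every set of at least $\eta s$ nodes spans at least $\eta^2s^2/5$ edges. Choose disjoint edges one at a time until at most $\eta s$ nodes remain, and suppose this takes $j$ steps. Dividing by the number of orders and of possible leftover sets, we find a $T$ with $h(T)\ge2^{-s}(\eta^2s/5)^j$. Repeated use of (12) now gives

$$h\ge(\eta^2s/20)^{s/2}>0.\tag{13}$$

By (12), the number of edges that a uniform perfect matching shares with a fixed one has $j$-th factorial moment $(2q)^{-j}+o(1)$. It is therefore asymptotically Poisson, which proves statement 1.

For statement 2, we claim that the required number is

$$\sum_T\det(A[T])\,h(T)^2.\tag{14}$$

The determinant counts permutations of $T$ along edges of $A$, with a sign $-1$ for each even cycle. The square $h(T)^2$ counts such permutations of the remaining nodes with only even cycles. So in (14) each odd cycle of a permutation contributes a factor $1$, and each even cycle a factor $-1+1=0$. This proves the claim.

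Divide (14) by $h^2$. Only even sizes $k=|T|$ contribute, and Hadamard's inequality gives $|\det A[T]|\le k^{k/2}$. By (12), the sets of a given size $k\le\eta s$ contribute at most $3^kk^{k/2}/k!$ in absolute value, which is summable. By (13), all larger sets together contribute at most

$$(20/\eta^2)^s\sum_{k>\eta s}k^{k/2}/k!=o(1).$$

We may therefore take limits term by term. For fixed even $k$, (12) shows that the $k$-th term is the coefficient of $t^k$ in $\det(I+tA/(qs))$, up to $o(1)$. The traces of the successive powers of $A/(qs)$ are $0,\ 1/q,\ 1,\ 1,\dots$, each up to $o(1)$. So the coefficients approach those of

$$(1+t)\exp\Big(-t+\frac{t^2}2-\frac{t^2}{2q}\Big).$$

The sum of the even coefficients is the average of the values at $t=\pm1$, namely $e^{-1/2-1/(2q)}$. ∎

We can now finish the proof. Fix a typical $g$. Let $S$ satisfy the conclusions of Lemma 5, and let $M\subseteq g$ be a perfect matching of $S$. Let $A$ be the complement of $(g-M)[S]$. It satisfies the hypotheses of Lemma 6. Put

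$$\Phi=\int\pi_{g-M}\prod_{v\in S}\frac{u_v^2}\rho\;R_S\,dz.$$

Since $sL^2/n=o(1)$, formula (7) shows that every term of (4) is $(1+o(1))\Phi$. The same holds for every nonzero term in Lemma 1 with $k=g-M$. By Lemma 6,

$$Z(S,M)=(1+o(1))\,e^{-1/(2q)}\,h\,\Phi,\qquad \Pr(K=g-M)\ge(1-o(1))\,e^{-1/2-1/(2q)}\,h^2\,\Phi.$$

Repair chooses $M$ with probability $1/h$, so

$$\Pr(K=g-M,\ G=g)\ge(1-o(1))\,e^{-1/2}\,Z(S,M).$$

By Lemmas 4 and 5, these $Z(S,M)$ sum to $(1-o(1))Z=(1+o(1))e^{1/2}/|\mathcal R|$. Therefore

$$\Pr(G=g)\ge\frac{1-o(1)}{|\mathcal R|}\qquad\text{for every typical }g.$$

Almost all $g\in\mathcal R$ are typical, so the total variation distance tends to zero.

The events we have counted have total probability $1-o(1)$. On each of them $n^{0.3}\le|S|\le\sqrt n\log^6n$, and the optimum has a certificate in the box. ∎

**Remark:** In Model L, all weights have size at most $3\log n$ with high probability. The weight of $G$ is then within $3\sqrt n\log^7n$ of the LP value, and hence of the maximum weight of a perfect $b$-matching. So the relaxation is loose with high probability, but only on a small set of nodes.

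## 5 Network Self-Organization under Fading

Suppose that all sensors are within range of one another, and that differences in link quality come from independent fading and not from distance. Under Rayleigh fading the received power is exponentially distributed. Its upper tail matches the logistic tail closely enough for Theorem 1 to apply.

**Corollary 1** *Fix $b$, and let $n\to\infty$ with $nb$ even. Give the edges of the complete graph independent weights that are all standard logistic or all standard exponential. Then $G$ is within total variation distance $o(1)$ of a uniform $b$-regular graph. With high probability:*

1. *if $b\le2$, then $G$ is disconnected;*
2. *if $b\ge3$, then $G$ is $b$-connected and Hamiltonian, and its nontrivial eigenvalues have size at most $2\sqrt{b-1}+o(1)$;*
3. *if $b\ge4$, then the graph $K$ obtained by erasure alone is already connected.*

*Proof.* Choose $t_0$ with $e^{-t_0}=L^3/n$. On the box we have $p_e=O(L^2/n)$, so $t_e>t_0$ for all $e$. A certificate in the box therefore remains valid when weights below $t_0$ are replaced by other weights below $t_0$.

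Above $t_0$, the logistic and exponential densities have ratio $1+O(L^3/n)$. The two laws of $\max(w_e,t_0)$ thus have squared Hellinger distance $O((L^3/n)^3)$. Summed over all edges, this is $o(1)$. We can therefore couple the two models so that their LP optima agree with high probability, and Part 2 of Theorem 1 holds for both.

Statements 1 and 2 are now known properties of uniform regular graphs. See [19] for cycles, connectivity and Hamiltonicity, and [8] for the eigenvalues.

For statement 3, suppose $K$ has a component with $k\le n/2$ nodes. Every edge of $G$ leaving it belongs to $M$. The eigenvalue bound gives edge expansion, so $k=O(|M|)\le n^{0.6}$. The component has minimum degree at least $b-1\ge3$, so it spans at least $3k/2$ edges. In the configuration model, the expected number of such sets is at most

$$\sum_{1\le k\le n^{0.6}}\binom nk\big(O(k/n)\big)^{3k/2}=o(1).$$

For fixed $b$ that model is simple with probability bounded away from zero [6]. So with high probability $G$ has no such set. ∎

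In this setting three links per sensor are necessary and sufficient for the repaired network to be connected with high probability. It then survives the failure of any $b-1$ nodes, although the LP was asked only to maximize total link quality.

## References

[1] D. Aldous. The ζ(2) limit in the random assignment problem. *Random Structures & Algorithms* 18, 2001.

[2] P. M. E. Altham. Exact Bayesian analysis of a 2×2 contingency table, and Fisher's "exact" significance test. *J. Royal Statistical Society B* 31, 1969.

[3] M. L. Balinski. Integer programming: methods, uses, computation. *Management Science* 12, 1965.

[4] A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Mathematics* 158, 2007.

[5] M. Bayati, C. Borgs, J. Chayes and R. Zecchina. Belief propagation for weighted b-matchings on arbitrary graphs and its relation to linear programs with integer solutions. *SIAM J. Discrete Mathematics* 25, 2011.

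[6] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combinatorics* 1, 1980.

[7] M. Bóna, A. McLennan and D. White. Permutations with roots. *Random Structures & Algorithms* 17, 2000.

[8] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the AMS* 195, 2008.

[9] A. Frieze. On random symmetric travelling salesman problems. *Mathematics of Operations Research* 29, 2004.

[10] T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. *ICML*, 2012.

[11] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Communications in Mathematical Physics* 25, 1972.

[12] A. Liebenau and N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. *J. European Mathematical Society* 26, 2024.

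[13] B. D. McKay and N. C. Wormald. Asymptotic enumeration by degree sequence of graphs of high degree. *European J. Combinatorics* 11, 1990.

[14] B. D. McKay and N. C. Wormald. Asymptotic enumeration by degree sequence of graphs with degrees $o(n^{1/2})$. *Combinatorica* 11, 1991.

[15] G. Papandreou and A. Yuille. Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. *ICCV*, 2011.

[16] S. Sanghavi, D. Malioutov and A. Willsky. Linear programming analysis of loopy belief propagation for weighted matching. *NIPS*, 2007.

[17] J. Wästlund. The mean field traveling salesman and related problems. *Acta Mathematica* 204, 2010.

[18] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

[19] N. C. Wormald. Models of random regular graphs. In *Surveys in Combinatorics*, Cambridge University Press, 1999.
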